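# SELF-STABILIZATION AND SELF-SCALING OF PIECEWISE-QUADRATIC BUNDLE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astorino, Frangioni, Gaudioso, and Gorgone proposed a bundle model whose cuts are bent into quadratics that must not exceed the objective at a set of interpolating points. We ask whether this curvature can replace the proximal term. With one interpolating point it can. If each cut is bent in proportion to its linearization error, plain minimization of the model over a Euclidean ball attains the optimal dimension-free complexity for Lipschitz convex functions, with only two stored pieces. If two prescribed points must both be interpolated, no choice of weights gives a dimension-free bound. We then interpolate on average and obtain a parameter-free trust region method for unconstrained problems. It minimizes a maximum of $m$ smooth strongly convex functions to accuracy $\eta$ in $O(m\sqrt{\bar\kappa}\log(C_0/\eta))$ calls to an oracle that returns the gradient of an active function but not its index. Here $\bar\kappa$ is the mean of the individual condition numbers. The relative scales of the functions affect only $C_0$, which depends on the initial data.

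**Key words.** nondifferentiable optimization, bundle methods, quadratic cuts, oracle complexity

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

Consider the minimization of a convex function $f:\mathbb R^n\to\mathbb R$. An oracle called at $x_i$ returns $f(x_i)$ and some $g_i\in\partial f(x_i)$. This gives the linearization and the mutual linearization errors

$$\ell_i(x)=f(x_i)+\langle g_i,x-x_i\rangle,\qquad \alpha_{ij}=f(x_j)-\ell_i(x_j)\ge0 .$$

All norms are Euclidean. We count oracle calls and assume that master problems are solved exactly.

Kelley's method [9] calls the oracle at a minimizer of $\max_i\ell_i$. An example of Nemirovski [8, Chapter XV] shows that, even on a ball, it may need a number of calls exponential in $n$. Astorino et al. [1] replace the cutting-plane model by

$$\breve f=\max_i q_i,\qquad q_i(x)=\ell_i(x)+\epsilon_i\|x-x_i\|^2/2. \tag{1.1}$$

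This model need not lie below $f$. It is only required to do so at a set $\mathcal I$ of *interpolating points*, which means that

$$0\le\epsilon_i\le 2\alpha_{ij}/\|x_j-x_i\|^2\qquad\text{for all } j\in\mathcal I\text{ with }x_j\ne x_i. \tag{1.2}$$

Two observations in [1] motivate this paper. First, the model is described there as somewhat "self-stabilized," because it disposes of two classical bad examples for Kelley's method. No general statement of this kind is proved, and a proximal term is judged to be inherently necessary once the bundle is reduced [1, section 3.1]. Second, the model does best in experiments on maxima of spherical quadratics with unequal curvatures. We therefore ask: *can the weights $\epsilon_i$ really do the work of a proximal term, and can the resulting method be made insensitive to differences of scale among the components of $f$?*

Our answers rest on one rule, which is to bend each cut in proportion to its linearization error. On a ball of radius $D$, with subgradients bounded by $M$, the rule satisfies (1.2) with one interpolating point and makes Kelley's scheme reach accuracy $\eta$ in $O(M^2D^2/\eta^2)$ calls, with two stored pieces (Theorem 3.2). This order is optimal in high dimension [15]. By contrast, if two given starting points both remain in $\mathcal I$, no weights allowed by (1.2) yield a dimension-free bound (Theorem 3.3).

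The optimal order is known for level methods [11], for suitably tuned proximal bundle methods [4], and for the variant of Kelley's method in [5]. None of these simply minimizes its model over the feasible set. Quadratic cuts are used in [6, 7], but their curvature is a known modulus of strong convexity. Aggregation for trust region methods is justified in [17] in the presence of a positive definite quadratic term. In our setting all weights may vanish, and we show that the multiplier of the ball then supplies the missing curvature. The nearest mechanism we know is that of OSGA [16], whose effective proximal weight also comes out of its subproblem.

For the second question, let $f=\max_{s\le m}f_s$, where $f_s$ is $L_s$-smooth and $\mu_s$-strongly convex, $\mu_s\ge0$. Let the oracle return the gradient of an active component. Zhang and Sra [19] proved linear convergence of a level method under quadratic growth with modulus $\mu$. The best bound we know, due to Lin and Zhang [12, 13], is

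$$O\Big(m\sqrt{1+\max\nolimits_sL_s/\mu}\;\log(1/\eta)\Big), \tag{1.3}$$

for a bundle size that is at least $m$ and of that order. For unconstrained problems with a unique minimizer, Theorem 4.6 replaces (1.3) by

$$O\Big(m\sqrt{1+\bar\kappa}\;\log(1/\eta)\Big),\qquad \bar\kappa=\frac1m\sum_{s=1}^m\frac{L_s}{\mu+\mu_s}. \tag{1.4}$$

Initial data are suppressed inside both logarithms. Our method knows none of these constants, not even $m$. In (1.4) each component is measured against its own curvature, so $\bar\kappa$ can stay bounded while the ratio in (1.3) tends to infinity. Heterogeneous components are also treated in [20], but with access to every component and with aggregate constants as input.

Section 2 introduces the weights and proves the stabilization estimate. Section 3 deals with the first question and section 4 with the second. Section 5 lists what remains open.

## 2. The model with proportional weights.

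Fix a closed ball $X$ with center $\bar x$ and radius $D$, a point $y\in X$, a reference value $U\ge f(y)$, and $\theta\in(0,1/4]$. The decrease available in $X$ is

$$\delta=U-\min_Xf\ge0 .$$

We call a quadratic function $q$ a *proportional piece* if it comes with an affine function $\ell$, satisfying $\ell\le f$ on $X$, such that

$$\nabla^2q=\frac{\theta\sigma}{2D^2}\,I\quad\text{and}\quad \ell\le q\le\ell+\theta\sigma\ \text{ on }X,\qquad\text{where }\sigma=U-\ell(y)\ge0. \tag{2.1}$$

If $x_i\in X$, then $\|x-x_i\|\le2D$ on $X$. Hence $q_i$ in (1.1) is a proportional piece for the weight

$$\epsilon_i=\frac{\theta\sigma_i}{2D^2},\qquad\sigma_i=U-\ell_i(y). \tag{2.2}$$

When $U=f(y)$ we have $q_i(y)\le\ell_i(y)+\sigma_i=f(y)$, so (1.2) holds with $y$ as the only interpolating point. The conditions in (2.1) are preserved by convex combinations of pairs $(q,\ell)$. Aggregation therefore requires no correction of any parameter.

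Let $\breve f$ be the maximum of finitely many proportional pieces $q_i$. The *master problem* and its predicted decrease are

$$z\in\operatorname{argmin}\{\breve f(x):x\in X\},\qquad v=U-\breve f(z). \tag{2.3}$$

We write $\lambda$ for the optimal multipliers of the pieces, which lie in the unit simplex, and $\bar q=\sum_i\lambda_iq_i$ for the aggregate piece. Although $\breve f$ may exceed $f$, it hides little of the available decrease.

LEMMA 2.1. *One has $v\ge(1-\theta)\delta$.*

*Proof.* Let $x^\circ$ minimize $f$ on $X$ and put $u=(1-\theta)x^\circ+\theta y\in X$. Every piece satisfies

$$q(u)\le\ell(u)+\theta\sigma=(1-\theta)\ell(x^\circ)+\theta U\le U-(1-\theta)\delta.\qquad\square$$

The next lemma gives self-stabilization a precise meaning. The master problem behaves as if it had a proximal term with weight at least of order $v/D^2$.

LEMMA 2.2. *For all $x\in X$,*

$$\breve f(x)\ge\bar q(x)\ge U-v+\frac{\theta v}{5D^2}\|x-z\|^2. \tag{2.4}$$

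*Proof.* Put $\bar\sigma=\sum_i\lambda_i\sigma_i$ and $\bar\epsilon=\theta\bar\sigma/(2D^2)$. By the optimality conditions of (2.3), there is $\nu\ge0$ such that

$$\mathcal L(x)=\bar q(x)+\frac\nu2\big(\|x-\bar x\|^2-D^2\big)$$

attains its minimum over $\mathbb R^n$ at $z$, with value $U-v$. Its Hessian is $(\bar\epsilon+\nu)I$, so

$$\mathcal L(x)=U-v+\frac{\bar\epsilon+\nu}{2}\|x-z\|^2 .$$

By (2.1), $\mathcal L(y)\ge U-\bar\sigma-\nu D^2/2$. Since $\|y-z\|\le2D$ and $\theta\le1/4$, it follows that

$$v\le\bar\sigma+\frac{\nu D^2}{2}+2(\bar\epsilon+\nu)D^2\le\Big(\frac2\theta+2\Big)(\bar\epsilon+\nu)D^2\le\frac{5D^2}{\theta}\cdot\frac{\bar\epsilon+\nu}{2}.$$

Finally, $\breve f\ge\bar q\ge\mathcal L$ on $X$. □

Suppose that a later model, for the same $X$, $y$, and $U$, majorizes $\bar q$ and has solution $(z',v')$. Evaluating (2.4) at $z'$ gives

$$v'\le v\Big(1-\frac{\theta\|z'-z\|^2}{5D^2}\Big). \tag{2.5}$$

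## 3. The basic algorithm.

In this section we minimize $f$ over a fixed ball $X$ and take $\theta=1/4$. The algorithm needs

- a starting point $y\in X$, at which the oracle is called;
- a stopping tolerance $\eta>0$.

**Step 1.** Set $U=f(y)$. Build a model with weights (2.2) from the oracle answer at $y$ and, optionally, from earlier answers.

**Step 2.** Solve (2.3). If $v\le3\eta/4$, then stop.

**Step 3.** Call the oracle at $z$. If $f(z)\le U-v/2$ (a *descent step*), then set $y=z$ and go to Step 1.

**Step 4.** (A *null step*.) Optionally, insert $\bar q$ and delete any of the other pieces. Add the piece generated at $z$, with weight (2.2). Go to Step 2.

Every trial point minimizes the model over the whole feasible set. The point $y$ enters the master problem only through the weights. A *main iteration* runs from one execution of Step 1 to the next, or to termination. We assume that all subgradients returned on $X$ have norm at most $M$, a number that the algorithm does not use.

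### 3.1. Convergence of the main iteration.

LEMMA 3.1. *A main iteration makes at most $285M^2D^2/\max\{\delta,\eta\}^2$ oracle calls.*

*Proof.* The first model contains the linearization at $y$, so its predicted decrease is at most $2MD$. By (2.5), $v\le2MD$ throughout the main iteration.

Consider a null step from $(z,v)$ to $(z',v')$. The new piece $q_+$ satisfies

$$U-v'\ge q_+(z')\ge f(z)-M\|z'-z\|>U-v/2-M\|z'-z\| .$$

If $\|z'-z\|\le v/(4M)$, this gives $v'\le3v/4$. Otherwise (2.5) gives

$$v'\le v\Big(1-\frac{v^2}{320M^2D^2}\Big).$$

Since $v\le2MD$, the last inequality holds in both cases. Using $(1-t)^{-2}\ge1+2t$, we obtain $1/v'^2\ge1/v^2+1/(160M^2D^2)$ whenever $v'>0$.

At the $k$th call, therefore, $1/v^2\ge k/(160M^2D^2)$. Lemma 2.1 and Step 2 also give $v\ge\frac34\max\{\delta,\eta\}$, and $160\cdot16/9<285$. □

### 3.2. Global convergence.

THEOREM 3.2. *Let $X$ be a ball of radius $D$ on which the returned subgradients have norm at most $M$. The basic algorithm stops after at most $1+1400M^2D^2/\eta^2$ oracle calls, with $f(y)\le\min_Xf+\eta$. This holds even if the model never has more than two pieces.*

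*Proof.* At termination, Lemma 2.1 gives $\delta\le4v/3\le\eta$. A descent step lowers $\delta$ by at least $v/2$, which is at least $3\delta/8$ and more than $3\eta/8$.

Hence the sum of $\delta^{-2}$ over the main iterations with $\delta>\eta$ is at most $\eta^{-2}/(1-25/64)$. There are at most three main iterations with $\delta\le\eta$. The result follows from Lemma 3.1, since $285(64/39+3)<1400$. □

### 3.3. Two interpolating points.

Enlarging $\mathcal I$ might be expected to improve the model. In fact a second point can force all weights to vanish while the multiplier of the ball is small or zero. Let $X$ be the unit ball of $\mathbb R^n$, $n\ge4$, and put

$$x'=\tfrac13(-1,1,0,\dots,0),\qquad x''=\tfrac13(-1,-2,0,\dots,0).$$

THEOREM 3.3. *Consider a method that starts from the oracle answers at $x'$ and $x''$, keeps all pieces, and calls the oracle at a minimizer of (1.1) on $X$. At each iteration it may choose any weights satisfying (1.2) for a set $\mathcal I$ that contains both starting points.*

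(i) *There are a 3-Lipschitz convex function and an oracle for which the first $n-1$ master problems have unique solutions, and $f\ge\min_Xf+1/3$ at these solutions and at $x',x''$.*

(ii) *There are a 3-Lipschitz convex function, an oracle, and a choice among the solutions of the master problems for which this gap persists for at least $e^{(n-2)/8}$ iterations.*

*Proof.* Write $x=(\xi_1,\dots,\xi_n)$. In both examples the oracle returns the gradient of the first active term.

(i) Let $f=\max_{0\le k<n}\varphi_k$, where

$$\varphi_0=-\xi_1,\quad\varphi_1=\xi_1-\xi_2,\quad\varphi_2=\xi_2-\xi_3,\quad\varphi_k=\xi_2+2\xi_k-\xi_{k+1}\ \ (k\ge3).$$

Then $f(0)=0$ and $f(x')=f(x'')=1/3$. The oracle returns $\varphi_0$ at both starting points, and $\varphi_0$ equals $f$ at both. Moreover, $\varphi_1$ equals $f$ at $x''$, and every $\varphi_k$ with $k\ge2$ equals $f$ at $x'$. Thus (1.2) forces every weight to be zero.

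Suppose that the model is $\max_{k\le K}\varphi_k$, with $K\le n-2$. It is positively homogeneous and depends only on $\xi_1,\dots,\xi_{K+1}$. It takes negative values, as is seen by choosing these coordinates successively large. Every minimizer on $X$ therefore has norm one. Hence the minimizer $z$ is unique, and its remaining coordinates vanish.

At $z$ we have $\varphi_k<0$ for $k\le K$. Up to index $K+1$, this gives $0<\xi_1<\xi_2<\xi_3$ and $\xi_{k+1}>2\xi_k$ for $k\ge3$. By induction, $\sum_{i\le k}\xi_i^2\le3\xi_k^2$ for $k\le K+1$. Consequently

$$\varphi_{K+1}(z)\ge\xi_{K+1}\ge1/\sqrt3 .$$

For $k>K+1$ we have $\varphi_k(z)=\xi_2\le\varphi_{K+1}(z)$. So the oracle returns $\varphi_{K+1}$, and the claim follows by induction on $K$.

(ii) We adapt Nemirovski's example. Write $x=(\xi_1,\xi_2,u)$ and let

$$f=\max\big\{-\xi_1,\ \xi_1-\xi_2,\ \xi_2,\ \|u\|-\tfrac52\xi_1-\tfrac12\big\}.$$

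Again $f(0)=0$ and $f(x')=f(x'')=1/3$. The first term is returned at both starting points and is exact at both. Every other cut is exact at one of them at least, so all weights vanish.

The first two trial points are $(1,0,0)$ and $(1,2,0)/\sqrt5$. They have values $1$ and $2/\sqrt5$ and reveal the second and third terms. The first three terms sum to zero, so from then on the model is nonnegative.

After calls at points $(0,0,u_i)$ with $\|u_i\|=1$, any point $(0,0,u)$ with $\|u\|=1$ and all $\langle u,u_i\rangle\le1/2$ has model value zero and true value $1/2$. Each $u_i$ excludes a cap of normalized measure at most $e^{-(n-2)/8}$ [2, Lemma 2.2]. Such a $u$ therefore exists as long as fewer than $e^{(n-2)/8}$ caps have been excluded. □

In particular, Theorem 3.3 applies when $\mathcal I$ is the whole bundle.

## 4. The accelerated algorithm.

We now turn to $f^*=\min_{\mathbb R^n}f$, assumed to be attained. Several interpolating points become useful if their conditions are *averaged* into one. Let $p$ be a probability distribution on finitely many evaluated points, and set

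$$y=\sum_jp_jx_j,\qquad U=\sum_jp_jf(x_j),\qquad r^2=\sum_jp_j\|x_j-y\|^2 .$$

Then $U\ge f(y)$. We apply section 2 with $\theta=1/36$ and with $X$ the ball of center $y$ and radius $D=7r$. Now

$$\sigma_i=\sum_jp_j\alpha_{ij}, \tag{4.1}$$

and the weights (2.2) satisfy

$$\sum_jp_jq_i(x_j)=U-\sigma_i+\epsilon_i\big(r^2+\|x_i-y\|^2\big)/2\le\sum_jp_jf(x_j).$$

Averaging helps because no point is close to the whole support of $p$. A cut from a strongly curved component thus has a large $\sigma_i$, wherever it was generated. Moving the trial point slightly toward $y$ turns $\sigma_i$ into a margin on the scale of that component.

Several ingredients are borrowed. The move toward $y$ is a form of in-out separation [3], and measuring constraints by their slack at an interior point underlies gauge methods such as [14]. The averaged trial points follow [10, 12], and an averaged reference value appears in [18]. Comparing two trial points on the same component is the matching-pair argument of [19].

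The only input is a pair of distinct points $x',x''$, not both optimal. Initially $p$ is uniform on them. One more call gives $f(y)$ and $g\in\partial f(y)$, and we set $V=U-f(y)+7r\|g\|$, so that $V\ge\delta$.

**Step 1.** Set $D=7r$, $w=y$, $h=0$, and $N=b=1$. Let the model consist of the single piece $U-V+\theta V\|x-y\|^2/(4D^2)$, so that $z=y$ and $v=V$.

**Step 2.** Begin a *round*: set $a=b/N$ and $\bar v=v$.

**Step 3.** Call the oracle at

$$x_+=(1-a)w+a\big((1-\theta)z+\theta y\big). \tag{4.2}$$

If

$$U-f(x_+)\ge(1-a)h+a(1-2\theta)v, \tag{4.3}$$

then make a *descent step*: set $w=x_+$ and $h=U-f(x_+)$. Otherwise make a *null step*: add the piece generated at $x_+$, with weight (2.2), and solve (2.3) again.

**Step 4.** If $h\ge(1-3\theta)v$, then go to Step 6. Otherwise, after a descent step go to Step 2. After a null step, go to Step 3 if the round has made fewer than $b$ calls, and to Step 5 if not.

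**Step 5.** If $v>e^{-a}\bar v$, the round has *failed*. In that case, if $b>1$ then halve $b$, else double $N$ and set $b=N$. In all cases go to Step 2.

**Step 6.** Multiply $p$ by $1/4$ and put mass $3/4$ at $w$. That is, replace $y,U,r$ by

$$y_+=\frac{y+3w}4,\qquad U_+=U-\frac{3h}4,\qquad r_+^2=\frac{r^2}4+\frac3{16}\|w-y\|^2 .$$

Replace $V$ by $V_+=4h$ and go to Step 1.

A main iteration again runs between two executions of Step 1. During it, all trial points lie in $X$ and $f(w)\le U-h$. Its initial piece is proportional, with $\ell\equiv U-V$, provided that $V\ge\delta$.

We will repeatedly use the inequality

$$U-f(x)\le\delta\max\{1,\|x-y\|/D\}\qquad\text{for all }x\in\mathbb R^n. \tag{4.4}$$

It is clear on $X$. If $t=D/\|x-y\|<1$, it follows from $U-\delta\le f(y+t(x-y))\le(1-t)U+tf(x)$.

Initially $U>f^*$, so (4.4) gives $0<\delta\le V$. We assume these inequalities in section 4.1, and Lemma 4.5 shows that they persist. Let

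$$S=\{x:f(x)\le\max\{f(x'),f(x'')\}\}.$$

The linear rate requires the following structure.

*Assumption* 4.1. There are a minimizer $x^*$ and constants $\mu,\mu_s,L_s\ge0$, with $\mu+\mu_s>0$ for $s=1,\dots,m$. Each oracle answer has a *type* $s$, which is not revealed, and

- (a) $f(x)\ge f^*+\mu\|x-x^*\|^2/2$ for all $x\in S$;
- (b) $f(x)\ge\ell_i(x)+\mu_s\|x-x_i\|^2/2$ for all $x$, if answer $i$ has type $s$;
- (c) $\alpha_{ij}\le L_s\|x_j-x_i\|^2/2$, if answers $i$ and $j$ both have type $s$.

We write $\kappa_s=L_s/(\mu+\mu_s)$ and $\bar\kappa=\frac1m\sum_s\kappa_s$.

Conditions (b) and (c) hold for the maxima described in section 1, the type being the index of the component whose gradient is returned. If all components are strongly convex, one may take $\mu=0$. With all $\mu_s=0$, condition (c) covers the piecewise smooth functions of [12, 13, 19]. By (a) or (b), the assumption implies that $S$ is bounded.

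### 4.1. Convergence of the main iteration.

Let $(z_i,v_i)$ denote the solution of the master problem used to form the trial point $x_i$.

LEMMA 4.2. *If $i<j$ are null steps of the same round, then*

$$\alpha_{ij}>a\theta(v_j+\sigma_i)\qquad\text{and}\qquad\|x_j-x_i\|^2\le\frac{245a^2r^2}{\theta}\ln\frac{v_i}{v_j}.$$

*Proof.* We have $\ell_i(w)\le U-h$, $\ell_i(z_j)\le q_i(z_j)\le U-v_j$, and $\ell_i(y)=U-\sigma_i$. By (4.2),

$$\ell_i(x_j)\le U-(1-a)h-a(1-\theta)v_j-a\theta\sigma_i .$$

Since (4.3) fails at $x_j$,

$$f(x_j)>U-(1-a)h-a(1-2\theta)v_j .$$

Subtraction gives the first claim. Next, $w$ and $a$ are fixed during the null steps of a round, so $\|x_j-x_i\|\le a\|z_j-z_i\|$. The second claim follows from (2.5), because $5D^2=245r^2$ and $1-v_j/v_i\le\ln(v_i/v_j)$. □

Call a pair $b^*\le N^*$ of powers of two *safe* if no round with $(b,N)=(b^*,N^*)$ can fail.

LEMMA 4.3. (i) *Under Assumption 4.1, there is a safe pair with $N^*\le8m\max\{1,600\sqrt{\bar\kappa}\}$.*

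(ii) *If the subgradients of $f$ on $X$ have norm at most $M$, there is a safe pair with $N^*=O(1+M^2r^2/\delta^2)$, where the constant is absolute.*

*Proof.* (i) If answer $i$ has type $s$, then (4.1) and (b) give

$$\sigma_i\ge\frac{\mu_s}2\sum_jp_j\|x_j-x_i\|^2\ge\frac{\mu_sr^2}{2}.$$

The distribution $p$ is supported in $S$, because $f(w)\le U$ and $U$ never increases. With $d=\|y-x^*\|$, averaging (a) gives $U-f^*\ge\mu(r^2+d^2)/2$. If $d\le D$, then $\delta=U-f^*$. If $d>D$, then (4.4) gives $\delta\ge\mu Dd/2$. In both cases $\delta\ge\mu r^2/2$. By Lemma 2.1,

$$v_j+\sigma_i\ge(1-\theta)(\mu+\mu_s)r^2/2 .$$

Now let $i<j$ be null steps of type $s$ in one round. Combining the last inequality with (c) and Lemma 4.2 yields

$$1<\Gamma a\kappa_s\ln\frac{v_i}{v_j},\qquad\Gamma=\frac{245}{\theta^2(1-\theta)}<600^2. \tag{4.5}$$

The scale of the component has canceled from this estimate.

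Suppose that the round fails and has $n_s$ null steps of type $s$. The total decrease of $\ln v$ in the round is less than $a$. Summing (4.5) over consecutive steps of type $s$ gives $n_s\le1+\Gamma a^2\kappa_s$. Hence

$$b=\sum_sn_s\le m(1+\Gamma a^2\bar\kappa).$$

Let $b^*$ be the power of two in $(2m,4m]$, and let $N^*$ be the least power of two that is at least $b^*\max\{1,600\sqrt{\bar\kappa}\}$. Failure with this pair would imply $b^*\le2m$, a contradiction.

(ii) For any two answers in $X$,

$$\alpha_{ij}\le\langle g_j-g_i,x_j-x_i\rangle\le2M\|x_j-x_i\| .$$

In a failed round with $b=2$, Lemmas 2.1 and 4.2 therefore give $a>\theta^3(1-\theta)^2\delta^2/(980M^2r^2)$. Take $b^*=2$, and let $N^*\ge2$ be the least power of two for which $a=2/N^*$ violates this inequality. □

Step 5 searches for a safe pair at the price of only a constant factor.

LEMMA 4.4. *If $(b^*,N^*)$ is safe, the main iteration ends after at most $N^*(42+\ln(V/\delta))$ calls. At its end, $h=U-f(w)\ge8\delta/9$.*

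*Proof.* For $N$ to exceed $N^*$, rounds with $N=N^*$ and each of $b=N^*,N^*/2,\dots,1$ would have to fail. So $N\le N^*$ throughout. Each pair $(b,N)$ fails at most once, and failed rounds thus cost at most $\sum_N2N\le4N^*$ calls, where $N$ runs over the powers of two up to $N^*$.

Any other round costs at most $b\le aN^*$ calls. We bound the sum of $a$ over the three kinds of such rounds.

- A round that reaches Step 5 without failing lowers $\ln v$ by at least $a$. Since $v$ never increases and stays in $[(1-\theta)\delta,V]$, these rounds contribute at most $1+\ln(V/\delta)$.
- Before a descent step we have $h<(1-3\theta)v$, so (4.3) raises $h/v$ by at least $a\theta$. This ratio starts at zero, never decreases, and is below one until the main iteration ends. Rounds with a descent step that does not end the main iteration contribute at most $1/\theta=36$.
- The final round contributes at most one.

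There are only finitely many possible values of $a$, so the main iteration is finite, and the bound follows. At its end $h\ge(1-3\theta)(1-\theta)\delta\ge8\delta/9>0$. Hence a descent step has occurred and $h=U-f(w)$. □

### 4.2. Global convergence.

The radius may shrink or grow at Step 6. The following potential prevents it from collapsing away from the solution. Let $\delta_+$ be the decrease available in the new ball $X_+$.

LEMMA 4.5. *After Step 6,*

$$0<\delta_+\le V_+\le16\delta_+\qquad\text{and}\qquad\frac{\delta_+^3}{r_+^4}\le\frac35\,\frac{\delta^3}{r^4}.$$

*Proof.* Put $\tau=\|w-y\|/D\le1$ and $\phi=r_+/r$. Then $\phi^2=\frac14+\frac{147}{16}\tau^2$, so $1/2\le\phi\le3.1$ and $\tau\le\phi/3$.

Since $\|w-y_+\|=\tau D/4\le\phi D$, the point $w$ lies in $X_+$. Therefore $\delta_+\ge U_+-f(w)=h/4$, which gives $\delta_+>0$ and $V_+\le16\delta_+$.

Every point of $X_+$ is within $(3\tau/4+\phi)D\le5\phi D/4$ of $y$. By (4.4) and $h\ge8\delta/9$,

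$$\delta_+\le\delta\max\{1,5\phi/4\}-3h/4\le t\delta,\qquad t=\max\Big\{\frac13,\ \frac{5\phi}4-\frac23\Big\}.$$

As $t<3.3$ and $\delta\le9h/8$, we get $\delta_+\le4h=V_+$.

If $t=1/3$, then $t^3/\phi^4\le16/27<3/5$. Otherwise the arithmetic-geometric mean inequality gives

$$\frac{5\phi}4=\frac t3+\frac t3+\frac t3+\frac23\ge4\Big(\frac{2t^3}{81}\Big)^{1/4},$$

and so $t^3/\phi^4\le\frac{81}2(5/16)^4<3/5$. □

THEOREM 4.6. *Suppose that $S$ has finite diameter $R$. Let $r_0=\|x'-x''\|/2$, let $V_0$ be the initial value of $V$, and for $\eta>0$ put*

$$\Lambda=1+\ln\max\big\{1,\ (R/r_0)^{4/3}V_0/\eta\big\}.$$

*For an absolute constant $C$, the accelerated algorithm evaluates a point with $f\le f^*+\eta$ within*

(i) *$C\,m\sqrt{1+\bar\kappa}\;\Lambda$ oracle calls, if Assumption 4.1 holds;*

(ii) *$C\,(1+M^2R^2/\eta^2)\,\Lambda$ oracle calls, if the subgradients of $f$ have norm at most $M$ within distance $7R$ of $S$.*

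*Proof.* Index the main iterations by $k=0,1,\dots$. Since $p$ is supported in $S$, we have $y_k\in S$ and $r_k\le R$. Applying (4.4) at a minimizer, and then Lemma 4.5, gives

$$U_k-f^*\le\delta_k\frac R{r_k}\le\delta_k\Big(\frac R{r_k}\Big)^{4/3}\le A\Big(\frac35\Big)^{k/3},\qquad A=\delta_0\Big(\frac R{r_0}\Big)^{4/3}. \tag{4.6}$$

Let $K$ be the first index with $U_K-f^*\le\eta$. As $U_K$ is an average of computed function values, one of them is at most $f^*+\eta$. If $K=0$, the initial calls suffice. Otherwise $A>\eta$ and $K\le1+6\ln(A/\eta)$.

Suppose that each of the first $K$ main iterations has a safe pair with $N^*\le\bar N$. By Lemmas 4.4 and 4.5, the total number of calls is at most

$$3+\bar N\big(42K+(K-1)\ln16+\ln(V_0/\delta_0)\big).$$

This is $O(\bar N\Lambda)$, because $\ln(A/\eta)$ and $\ln(V_0/\delta_0)$ are nonnegative and sum to $\Lambda-1$.

Part (i) now follows from Lemma 4.3(i). For $k<K$, the first inequality in (4.6) gives $r_k/\delta_k\le R/\eta$, so part (ii) follows from Lemma 4.3(ii). □

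### 4.3. Two classes of functions.

The QR$(n,m)$ test functions of [1] have the form

$$f(x)=\max_{s\le m}\{\beta_s\|x-c_s\|^2+\gamma_s\}.$$

If all $\beta_s>0$, then $L_s=\mu_s=2\beta_s$ and $\bar\kappa\le1$. With an oracle returning the gradient of an active component, Theorem 4.6 gives $O(m\Lambda)$ calls, however unequal the $\beta_s$ are.

Next consider the exact penalty function

$$f=F_0+\pi\max\{0,F_1,\dots,F_{m-1}\},\qquad m\ge2,$$

where every $F_s$ is smooth and strongly convex with condition number at most $\kappa$. Each component $F_0+\pi F_s$ also has condition number at most $\kappa$. With the same kind of oracle, the bound is $O(m\sqrt\kappa\,\Lambda)$, and the penalty parameter $\pi$ enters only through the logarithm.

If the feasible set $\{F_1\le0,\dots,F_{m-1}\le0\}$ has more than one point, the growth modulus of $f$ stays bounded as $\pi\to\infty$, because $f=F_0$ on that set and $f^*\ge\min F_0$. The factor in front of the logarithm in (1.3) then grows at least like $\sqrt\pi$. This is a comparison of guarantees: we do not prove that the methods of [12, 13] are slow on these instances.

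## 5. Concluding remarks.

The self-stabilization noticed in [1] holds for every convex function on a Euclidean ball, provided that the weights are proportional to the linearization errors at one point. It survives aggregation, but it can be destroyed by a second interpolation condition. When the conditions are averaged, the same errors also supply a margin on the scale of each component, which leads to (1.4).

The square root of the condition number in Theorem 4.6 cannot be improved, already for $m=1$ [15]. We do not claim that the dependence on $m$ is optimal. Our constants are large, and we have run no numerical experiments. The analysis does not cover general feasible sets or quadratic growth around a nonsingleton solution set. It also leaves open the complexity of the largest weights allowed by (1.2) with one interpolating point.
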